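# An Inexact Proximal Gradient Method with One Dykstra Sweep per Iteration and a Sharp Threshold for Multi-Block ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a smooth convex function plus $m\ge 3$ nonsmooth convex functions, assuming that a KKT point exists. Each proximal subproblem is approximated by a single warm-started Dykstra sweep. Without the smooth term, the usual relaxation step turns this scheme into the direct $m$-block ADMM, which can diverge. We keep the sweep and replace the relaxation step by a fractional sum, of order $\nu$, of past residuals. The stability threshold is exactly $\nu=2/m$.

Suppose that the gradient is $L$-Lipschitz, the relaxation parameter is at most $\nu/16$, and the stepsize is at most $\nu/(400L)$. For $\nu\le 2/m$, the iterates are bounded and the ergodic rate is $O(N^{-\nu})$. For $\nu<2/m$, they also converge strongly to the solution nearest to the starting point. For $\nu>2/m$, every choice of parameters diverges on some problem in $\mathbb R^4$. In particular, a data-independent change of the multiplier update alone gives the $m$-block ADMM the ergodic rate $O(N^{-2/m})$. The exponent $2/m$ for our problem is optimal among uniformly stable updates with predetermined nonnegative coefficients.

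**Keywords** Dykstra's algorithm · Fractional relaxation · Iteration complexity · Multi-block ADMM · Proximal gradient method

**Mathematics Subject Classification** 65K05 · 90C25 · 90C30

## 1 Introduction

We study the convex problem
$$\min\ F(x):=f(x)+g_1(x)+\dots+g_m(x),\qquad x\in\mathbb E. \tag{1}$$
Here $\mathbb E$ is a real Hilbert space, $f$ is convex and continuously differentiable, and each $g_i$ is proper, lower semicontinuous and convex. All our results concern $m\ge3$.

Put $g:=\sum_i g_i$, $\varphi_1:=f+g_1$, and $\varphi_i:=g_i$ for $i\ge2$. We write $F_*$ for the optimal value and $S_*$ for the solution set. Our standing assumption is that some pair $(x_*,v^*)$ satisfies the KKT conditions
$$v_i^*\in\partial\varphi_i(x_*)\quad(1\le i\le m),\qquad v_1^*+\dots+v_m^*=0. \tag{2}$$

Let $\operatorname{prox}_g(x):=\arg\min_y\{g(y)+\frac12\|y-x\|^2\}$. The basic method for (1) is the following.

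> **Proximal Gradient Method**
> $$\tilde x_k:=\operatorname{prox}_{\lambda g}(x_k-\lambda\nabla f(x_k)),\qquad x_{k+1}:=x_k+\beta_k(\tilde x_k-x_k). \tag{3}$$

The proximal operator of a sum is rarely available, even when those of its terms are. For two terms, Bello-Cruz, Gonçalves, Melo and Mohr [3] approximate it by sweeps of a Dykstra-like algorithm. They stop the sweeps by a relative error test and select $\beta_k$ by a linesearch. Their bounds count outer iterations only. In their experiments the inner loop nearly disappears: the inner and outer counts coincide in 10 of 18 runs. We ask whether the inner loop can be removed, so that each iteration makes one sweep, warm-started from the previous one.

For $m=2$ it can, since $\beta_k=1$ then gives the splitting of Davis and Yin [7]. For $m\ge3$ and $f=0$, one obtains the direct multi-block extension of the alternating direction method of multipliers (ADMM). Chen, He, Ye and Yuan [5] proved that this extension can diverge. The remedies known to us restrict the problem, repeat the sweep, or alter it.

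We show that it is enough to alter the relaxation step. For constant $\beta$, (3) makes $x_{k+1}-x_0$ proportional to the sum of the past residuals. We use a fractional sum of order $\nu>0$ instead:
$$x_{k+1}:=x_0+\beta\sum_{j=0}^k w_{k-j}(\tilde x_j-x_j),\qquad w_0:=1,\quad w_j:=\frac{j-1+\nu}{j}\,w_{j-1}. \tag{4}$$
The usual update is the case $\nu=1$. Our results are as follows.

1. Let $\nu\le2/m$ and $\beta\le\nu/16$, and let $\nabla f$ be $L$-Lipschitz with $400\lambda L\le\nu$. Then $(x_k)$ is bounded and the ergodic errors after $N$ sweeps are $O(N^{-\nu})$ (Theorem 5.2). If $\nu<2/m$, then $(x_k)$ also converges strongly to the projection of $x_0$ onto $S_*$ (Theorem 5.1).
2. With (4) as its multiplier update, the direct $m$-block ADMM attains the ergodic rate $O(N^{-2/m})$. This holds for every penalty parameter and every convex problem with a KKT point and solvable subproblems (Corollary 5.1).
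3. If $\nu>2/m$, then for every $\beta>0$ the method diverges on some feasibility problem with $m$ planes in $\mathbb R^4$ (Theorem 6.1).
4. No uniformly stable update with predetermined nonnegative coefficients improves the exponent $2/m$ for (1) (Theorem 6.2). No update in the span of the residuals, even an adaptive one, guarantees infeasibility $o(N^{-1/2-1/m})$ (Theorem 6.3).

These results describe what the unmodified sweep can achieve. Methods that alter the sweep can reach the faster ergodic rate $O(1/N)$; see Subsection 3.2.

Section 2 collects the tools. Section 3 describes the sweep and reviews earlier work. Section 4 states the method and proves the estimate that produces the threshold. Section 5 contains the convergence and complexity analysis, Section 6 the lower bounds, and Section 7 final remarks.

## 2 Preliminary

To a sequence $a=(a_k)_{k\ge0}$ we associate the formal series $\hat a(\zeta)=\sum_k a_k\zeta^k$. A vector is identified with a constant sequence, and $\delta:=(1,0,0,\dots)$. The truncation $a^{[N]}$ keeps $a_0,\dots,a_N$ and sets the other terms to zero. We write $\langle a,b\rangle_N:=\sum_{k=0}^N\langle a_k,b_k\rangle$ and $\|a\|_N^2:=\langle a,a\rangle_N$. The subscript is dropped for the full sums.

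For real $s$, the operator $\Delta^s$ multiplies $\hat a$ by $(1-\zeta)^s$. These operators commute. They are also causal: $(\Delta^sa)_k$ depends only on $a_0,\dots,a_k$. For $0<\nu<1$, put
$$W:=\Delta^{-\nu},\qquad M:=\Delta^{1-\nu}.$$
Then $(Wa)_k=\sum_{j\le k}w_{k-j}a_j$, so the $w_j$ are the Grünwald–Letnikov weights [17]. The numbers $h_j:=w_{j-1}-w_j=(1-\nu)w_{j-1}/j$ are positive, and
$$w_k+\sum_{j=1}^kh_j=1,\qquad w_j\le\frac{j\,h_j}{1-\nu},\qquad (Ma)_k=w_ka_k+\sum_{j=1}^kh_j(a_k-a_{k-j}). \tag{5}$$
Since $1+\nu/j\ge(1+1/j)^\nu$, we also have
$$\Omega_N:=\sum_{k=0}^Nw_k=\prod_{j=1}^N\Big(1+\frac\nu j\Big)\ge(N+1)^\nu. \tag{6}$$

Integrals with no stated measure are taken over $|\zeta|=1$ with normalized arc length. There $1-\zeta=\rho e^{\mathrm it}$, where $|t|\le\pi/2$ and $\rho=2\cos t$. Let $(\cdot,\cdot)$ be the Hermitian extension of the inner product, linear in its first argument. For $|s|<1$ and finitely supported $a,b$, Parseval's formula reads
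$$\langle\Delta^sa,b\rangle=\int\operatorname{Re}\big[(1-\zeta)^s(\hat a,\hat b)\big]. \tag{7}$$
With $\|a\|_{(s)}^2:=\int\rho^s\|\hat a\|^2$, it gives
$$|\langle\Delta^sa,b\rangle|\le\|a\|_{(s)}\|b\|_{(s)},\qquad \langle\Delta^sa,a\rangle\ge\cos(s\pi/2)\,\|a\|_{(s)}^2. \tag{8}$$

The first lemma is a standard argument of Helson–Szegő type [12].

**Lemma 2.1 (Convergence of Truncations).** *Let $|s|<1$ and $\sup_N\|a^{[N]}\|_{(s)}<\infty$. Then $(a^{[N]})_N$ is Cauchy for $\|\cdot\|_{(s)}$, and $a_k\to0$.*

*Proof.* For finitely supported $b$, causality gives $\langle\Delta^sb^{[N]},b^{[N]}\rangle=\langle\Delta^sb,b^{[N]}\rangle$. By (8), $\cos(s\pi/2)\|b^{[N]}\|_{(s)}\le\|b\|_{(s)}$. The truncations therefore extend to uniformly bounded operators $T_N$ on the Hilbert completion of the finitely supported sequences. By density, $T_N$ tends strongly to the identity.

Let $\alpha$ be a weak cluster point of $(a^{[N]})_N$. Then $T_n\alpha=a^{[n]}$ for all $n$, so $a^{[n]}\to\alpha$. Finally, $\|a^{[k]}-a^{[k-1]}\|_{(s)}$ is a fixed positive multiple of $\|a_k\|$. ∎

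The next identity expresses that $M$ is a multiplier in the sense of Zames and Falb [23]. Such multipliers were applied to optimization methods in [14]. Related inequalities are used for time-fractional gradient flows [16].

**Lemma 2.2 (Fractional Convexity Identity).** *Let $\varphi$ be proper, lower semicontinuous and convex, and put $\Phi(q,y):=\varphi^*(q)+\varphi(y)-\langle q,y\rangle\ge0$. If $q_k\in\operatorname{dom}\varphi^*$, $y_k,u\in\operatorname{dom}\varphi$ and $v\in\mathbb E$, then*
$$\begin{aligned}\langle M(q-v),y-u\rangle_N=\sum_{k=0}^N\Big\{&w_{N-k}\Phi(q_k,u)+w_k\big[\varphi(y_k)-\varphi(u)-\langle v,y_k-u\rangle\big]\\&+\sum_{j=1}^kh_j\Phi(q_{k-j},y_k)-\Phi(q_k,y_k)\Big\}.\end{aligned}$$

*Proof.* The definition of $\Phi$ gives
$$\langle q_l,y_k-u\rangle=\Phi(q_l,u)-\Phi(q_l,y_k)+\varphi(y_k)-\varphi(u). \tag{9}$$
Expand $(M(q-v))_k$ by (5) and apply (9) to each term. This yields the $k$-th summand above, with $(Ma)_k$ in place of its first term, where $a_l:=\Phi(q_l,u)$. It remains to note that $\sum_{k\le N}(Ma)_k=(Wa)_N$. ∎

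For the lower bounds we need a special case of an inequality of Szegő [21].

**Lemma 2.3 (Markov Inequality at a Corner).** *Let $D$ be the convex hull of the $m$-th roots of unity. There is $\kappa_m$ such that every polynomial $\Pi$ of degree at most $n$, with $n\ge1$, satisfies $|\Pi'(1)|\le\kappa_mn^{1+2/m}\max_D|\Pi|$.*

*Proof.* Put $\alpha:=1+2/m$ and $B:=\max_D|\Pi|$. The interior half-angle of $D$ at $1$ is $\pi-\alpha\pi/2$. Hence, for some $a<1$ close to $1$, $D$ contains the lens of points from which $[a,1]$ is seen under an angle of at least $\alpha\pi/2$.

The function $u(z):=((z-1)/(z-a))^{1/\alpha}$ maps the exterior of this lens conformally onto the right half-plane, with $u(\infty)=1$. By the maximum principle, $|\Pi|\le B|(1+u)/(1-u)|^n$ outside the lens. At exterior points of the circle $|z-1|=\frac{1-a}2(2n)^{-\alpha}$ we have $|u|\le1/(2n)$. Thus $|\Pi|\le3B$ on the whole circle, and Cauchy's estimate applies. ∎

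## 3 Inexact proximal solutions

Let $z_k$ be the point at which $\operatorname{prox}_{\lambda g}$ is wanted in iteration $k$. Start with corrections $p_{i,-1}:=0$. One *warm-started Dykstra sweep* (see [2, 18]) sets $y_{0,k}:=z_k-\sum_ip_{i,k-1}$ and computes, for $i=1,\dots,m$,
$$y_{i,k}:=\operatorname{prox}_{\lambda g_i}(y_{i-1,k}+p_{i,k-1}),\qquad p_{i,k}:=p_{i,k-1}+y_{i-1,k}-y_{i,k}. \tag{10}$$
Equivalently,
$$p_{i,k}\in\lambda\partial g_i(y_{i,k}),\qquad y_{i,k}=z_k-\sum_{j\le i}p_{j,k}-\sum_{j>i}p_{j,k-1}. \tag{11}$$
We accept $\tilde x_k:=y_{m,k}$ as the inexact proximal solution, without testing its accuracy.

### 3.1 The sweep as a step of multi-block ADMM

Let the functions $\theta_i$ be proper, lower semicontinuous and convex on Hilbert spaces, and let the maps $A_i$ be bounded and linear. Consider
$$\min\ \theta(\xi):=\sum_{i=1}^m\theta_i(\xi_i)\quad\text{subject to}\quad A\xi:=\sum_{i=1}^mA_i\xi_i=b. \tag{12}$$
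Given a multiplier $x_k$ and the previous point $\xi^{k-1}$, the direct ADMM obtains $\xi^k$ by minimizing
$$\theta(\xi)-\langle x_k,A\xi-b\rangle+\tfrac\lambda2\|A\xi-b\|^2 \tag{13}$$
successively over $\xi_1,\dots,\xi_m$.

Put $b_i:=A_i\xi_i^{-1}$ for $i\ge2$ and $b_1:=b-\sum_{i\ge2}b_i$, where $\xi^{-1}$ is the initial point. Define
$$g_i(y):=\theta_i^*(A_i^\top y)-\langle b_i,y\rangle,\qquad p_{i,k}:=\lambda(A_i\xi_i^k-b_i)\quad(k\ge0),$$
and define $y_{i,k}$ by the equation in (11) with $z_k=x_k$. The optimality condition for block $i$ is $A_i^\top y_{i,k}\in\partial\theta_i(\xi_i^k)$, which implies the inclusion in (11). So an ADMM pass is a sweep for the dual of (12). Moreover,
$$x_k-\tilde x_k=\lambda(A\xi^k-b),\qquad g_i^*(p_{i,k}/\lambda)=\theta_i(\xi_i^k), \tag{14}$$
where the second identity follows from the Fenchel–Young equalities for $g_i$ and $\theta_i$.

### 3.2 Related uses of Dykstra and Gauss–Seidel sweeps

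The connection between Dykstra's algorithm and ADMM is well known; see [22]. The closest earlier results are those of Hong and Luo [13] and of Chen, He, Ye and Yuan [5]. The former prove convergence of the direct ADMM under an error bound, for a sufficiently small multiplier stepsize that depends on the problem. The latter give, besides their counterexample, numerical evidence that no data-independent stepsize suffices. Theorem 6.1 with $\nu=1$ proves this, and Corollary 5.1 supplies a data-independent update that works.

Other convergence results assume strong convexity [9], add a correction step [10], or randomize the order of the blocks for linear systems [20]. One can also abandon the sweep for a product-space splitting [19]. A two-block reformulation has the ergodic rate $O(1/N)$ [11].

Repeated inner iterations are analyzed in [3, 8, 18], and their total cost is bounded under quadratic growth in [15]. Chen and Loris [6] treat a fixed number of warm-started inner steps, for a dual gradient solver rather than a cyclic sweep.

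Using a fractional integrator to secure a phase margin at all gains goes back to Bode [4]. We are not aware of an earlier use of (4) in splitting methods.

## 4 Inexact Proximal Gradient Method

> **Inexact Proximal Gradient Method with Fractional Relaxation (IPG-FR)**
>
> 1. **Initialization Step.** Choose $x_0\in\mathbb E$ and $\nu,\beta,\lambda>0$. Set $y_{1,-1}:=x_0$, $p_{i,-1}:=0$ for all $i$, and $k:=0$.
> 2. **Single Sweep.** Perform (10) with $z_k:=x_k-\lambda\nabla f(y_{1,k-1})$. Set $\tilde x_k:=y_{m,k}$ and $r_k:=x_k-\tilde x_k$.
> 3. **Fractional Relaxation.** Set $x_{k+1}:=x_0-\beta\sum_{j=0}^kw_{k-j}r_j$. Increase $k$ by one and return to Step 2.

An iteration evaluates one gradient and each $\operatorname{prox}_{\lambda g_i}$ once. The gradient is taken at the first proximal point of the previous sweep. As written, Step 3 stores all past residuals.

The analysis uses the parameter range
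$$0<\nu\le2/m,\qquad0<\beta\le\nu/16, \tag{15}$$
and an explicit relative condition that involves only $f$:
$$\varepsilon_k:=f(y_{1,k})-f(y_{1,k-1})-\langle\nabla f(y_{1,k-1}),y_{1,k}-y_{1,k-1}\rangle\le\frac{\nu}{800\lambda}\|y_{1,k}-y_{1,k-1}\|^2. \tag{16}$$
Condition (16) holds if $\nabla f$ is $L$-Lipschitz and $400\lambda L\le\nu$. For $f=0$ it holds for every $\lambda>0$. Remark 5.1 treats unknown $L$. We have not optimized the constants.

The following lemma is the source of the threshold.

**Lemma 4.1 (Dissipation of the Sweep).** *Let $0<\nu\le2/m$. For finitely supported sequences $r,e_2,\dots,e_m$, with $e_1:=0$, put*
$$Q=Q(r,e):=\langle Mr,r+e_m\rangle+\sum_{i=2}^m\langle W(e_i-e_{i-1}),e_i\rangle.$$
*Then*
$$\|Mr\|^2\le\frac8\nu Q,\qquad\|\Delta(r+e_m)\|^2\le\frac{80}\nu Q,\qquad\sum_{i=2}^m\|\Delta e_i\|^2\le\frac{26m^2}\nu Q. \tag{17}$$
*If $\nu<2/m$, there is also $c=c(m,\nu)>0$ such that*
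$$Q\ge c\Big(\|r\|_{(1-\nu)}^2+\sum_{i=2}^m\|e_i\|_{(-\nu)}^2\Big). \tag{18}$$

*Proof.* Write $Q$ as an integral by (7). We bound the integrand at a point where $1-\zeta=\rho e^{\pm\mathrm it}$ with $0<t<\pi/2$. Put
$$\psi:=\nu t,\qquad C:=\cos(t-\psi),\qquad R:=\|\hat r\|,\qquad a_i:=\|\hat e_i\|,$$
$$P(\psi):=\cos\psi\sum_{i=2}^ma_i^2-\sum_{i=3}^ma_{i-1}a_i.$$
By the Cauchy–Schwarz inequality, the integrand is at least
$$\rho^{-\nu}\big[\rho CR^2-\rho Ra_m+P(\psi)\big]. \tag{19}$$

Let $\sigma_i:=\sin((i-1)\psi)$. Since $0<\psi\le\pi/m$, we have $\sigma_1=0$ and $\sigma_2,\dots,\sigma_m>0$. Sum the inequalities
$$2a_{i-1}a_i\le\frac{\sigma_i}{\sigma_{i-1}}a_{i-1}^2+\frac{\sigma_{i-1}}{\sigma_i}a_i^2\qquad(3\le i\le m),$$
and use $\sigma_{i-1}+\sigma_{i+1}=2\sigma_i\cos\psi$. This gives
$$P(\psi)\ge\frac{\sin m\psi}{2\sin((m-1)\psi)}\,a_m^2. \tag{20}$$
The same argument at the angle $\pi/m$ gives $P(\pi/m)\ge0$. Hence
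$$P(\psi)\ge\Big(\cos\psi-\cos\frac\pi m\Big)\sum_{i=2}^ma_i^2. \tag{21}$$

The hypothesis $m\nu\le2$ yields $(m-1)\psi\le2t-\psi<\pi$. Since the cotangent decreases on $(0,\pi)$,
$$\frac{\sin m\psi}{\sin((m-1)\psi)}=\cos\psi+\sin\psi\cot((m-1)\psi)\ge\frac{\sin2t}{\sin(2t-\psi)}.$$
Now $\sin2t=\rho\sin t$. Also, because $\sin\psi\ge\nu\sin t$ and $C\le1$,
$$\sin(2t-\psi)=2C\sin t-\sin\psi\le(2-\nu)C\sin t.$$
Thus (20) implies
$$P(\psi)\ge\frac{\rho\,a_m^2}{2(2-\nu)C}. \tag{22}$$
It follows that
$$\rho Ra_m\le2\sqrt{1-\nu/2}\,\sqrt{\rho CR^2\,P(\psi)}\le(1-\nu/4)\big[\rho CR^2+P(\psi)\big].$$
Inserting this in (19), we obtain
$$Q\ge\frac\nu4\int\big[\rho^{1-\nu}CR^2+\rho^{-\nu}P(\psi)\big]. \tag{23}$$

All the claims follow from (23). First, $|1-(1-\zeta)^{1-\nu}|\le\sum_jh_j\le1$, which means $\rho^{1-\nu}C\ge\frac12\rho^{2-2\nu}$. This proves the first bound in (17).

Second, $C\ge\cos t=\rho/2$ and $\rho\le2$ give $\rho^{1-\nu}C\ge\rho^2/4$. Likewise, (22) gives $\rho^{-\nu}P(\psi)\ge\rho^2a_m^2/16$. Since $(R+a_m)^2\le20(R^2/4+a_m^2/16)$, the second bound follows.

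Third, using $\sin s\ge2s/\pi$ on $[0,\pi/2]$ and $\pi-2t\ge\rho$, we get
$$\cos\psi-\cos\frac\pi m\ge2\sin\frac{\pi+2t}{2m}\,\sin\frac{\pi-2t}{2m}\ge\frac{2\rho}{\pi m^2}.$$
By (21), $\rho^{-\nu}P(\psi)\ge\rho^2\sum_ia_i^2/(2\pi m^2)$. This proves the third bound, as $8\pi<26$.

Finally, $C\ge\cos((1-\nu)\pi/2)>0$. If $\nu<2/m$, the coefficient in (21) is at least $\cos(\nu\pi/2)-\cos(\pi/m)>0$. This proves (18). ∎

## 5 Convergence and Complexity Analysis of the IPG-FR Method

The method for the data $(f,g_i,\lambda)$ coincides with the method for $(\lambda f,\lambda g_i,1)$. We therefore set up the analysis with $\lambda=1$.

Put $q_{1,k}:=p_{1,k}+\nabla f(y_{1,k-1})$, and $q_{i,k}:=p_{i,k}$ for $i\ge2$. Let $\Phi_i$ be the function of Lemma 2.2 for $\varphi_i$. Fix $u\in\operatorname{dom}F$ and $v=(v_1,\dots,v_m)$ with $\sum_iv_i=0$, and write $\|v\|_1:=\sum_i\|v_i\|$. Define
$$\gamma_k:=\sum_i\Phi_i(q_{i,k},u),\qquad\Gamma_{l,k}:=\sum_i\Phi_i(q_{i,l},y_{i,k}),\qquad H_k:=\sum_{j=1}^kh_j\Gamma_{k-j,k},$$
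$$\ell_k:=\sum_i\big[\varphi_i(y_{i,k})-\langle v_i,y_{i,k}\rangle\big]-F(u),\qquad E_N:=\frac{\|x_{N+1}-u\|^2}{2\beta}+(W\gamma)_N.$$

By (11) and the convexity of $f$, the vector $q_{1,k}$ is an $\varepsilon_k$-subgradient of $\varphi_1$ at $y_{1,k}$. The other $q_{i,k}$ are exact subgradients. Hence all these quantities are finite and $\Gamma_{k,k}\le\varepsilon_k$. All except $\ell_k$ are nonnegative. By (2), $\ell_k\ge0$ as well when $u\in S_*$ and $v=v^*$.

Finally, put $s_1:=0$, $s_i:=v_2+\dots+v_i$, and
$$e_i:=y_i-y_1+s_i\delta,\qquad Q_N:=Q(r^{[N]},e^{[N]}),$$
where $y_i$ denotes the sequence $(y_{i,k})_{k\ge0}$. From (10) and (11),
$$\sum_i(q_i-v_i)=r,\qquad y_1=x-r-e_m+s_m\delta,\qquad\Delta(q_i-v_i)=e_{i-1}-e_i\quad(i\ge2). \tag{24}$$

**Proposition 5.1 (Key Inequality for the IPG-FR Method).** *Let $\lambda=1$. Assume (15), and assume (16) for $k\le N$. Then, with a number $I$ independent of $N$,*
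$$E_N+\sum_{k=0}^N(w_k\ell_k+H_k)+Q_N=\frac{\|x_0-u\|^2}{2\beta}+\frac\beta2\|Mr\|_N^2+\sum_{k=0}^N\Gamma_{k,k}+I. \tag{25}$$
*Moreover, with $K:=122m^3/\nu$,*
$$E_N+\sum_{k=0}^N(w_k\ell_k+H_k)+\frac{Q_N}4\le\frac{\|x_0-u\|^2}{2\beta}+K\|v\|_1^2. \tag{26}$$

*Proof.* We evaluate $J:=\sum_i\langle M(q_i-v_i),y_i-u\rangle_N$ in two ways. Lemma 2.2 gives
$$J=(W\gamma)_N+\sum_{k=0}^N(w_k\ell_k+H_k-\Gamma_{k,k}).$$
On the other hand, (24), the relation $M=W\Delta$, and causality give
$$J=\langle Mr,y_1-u\rangle_N+\sum_{i\ge2}\langle W(e_{i-1}-e_i),e_i-s_i\delta\rangle_N=\langle Mr,x-u\rangle_N-Q_N+I,$$
where $I:=\langle r_0,s_m\rangle+\sum_{i\ge2}\langle e_{i,0}-e_{i-1,0},s_i\rangle$. Step 3 says that $x_{k+1}-x_k=-\beta(Mr)_k$. Therefore
$$\langle Mr,x-u\rangle_N=\frac{\|x_0-u\|^2-\|x_{N+1}-u\|^2}{2\beta}+\frac\beta2\|Mr\|_N^2,$$
and (25) follows.

We now bound the last three terms of (25) by (17). Since $\beta\le\nu/16$, we have $\frac\beta2\|Mr\|_N^2\le Q_N/4$. Next, (24) gives
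$$\|\Delta(y_1-x_0)\|_N\le\beta\|Mr\|_N+\|\Delta(r+e_m)\|_N+\sqrt2\|s_m\|\le10\sqrt{Q_N/\nu}+\sqrt2\|v\|_1.$$
Recall that $y_{1,-1}=x_0$. By (16),
$$\sum_{k=0}^N\Gamma_{k,k}\le\frac\nu{800}\Big(\frac{200Q_N}\nu+4\|v\|_1^2\Big)\le\frac{Q_N}4+\|v\|_1^2. \tag{27}$$
Finally, $r_0=(Mr)_0$ and $e_{i,0}=(\Delta e_i)_0$. Hence
$$|I|\le\|v\|_1\Big(\|r_0\|+2\sum_i\|e_{i,0}\|\Big)\le11m^{3/2}\|v\|_1\sqrt{Q_N/\nu}\le\frac{Q_N}4+\frac{121m^3}\nu\|v\|_1^2.$$
Adding the three bounds proves (26). ∎

The quantity $E_N$ is not shown to be monotone. In place of a Fejér argument, we prove that it has a limit and then identify that limit.

**Theorem 5.1 (Convergence of the IPG-FR Method).** *Assume (15) with $\nu<2/m$, and assume (16) for all $k$. Then $x_k$ and $y_{1,k},\dots,y_{m,k}$ converge strongly to the projection of $x_0$ onto $S_*$.*

*Proof.* Rescale so that $\lambda=1$. Let $u$ be this projection and take $v=v^*$, so that $\ell_k\ge0$.

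*Step 1: $E_N$ converges.* By (26), the sequences $(x_k)$ and $(Q_N)$ are bounded, and $\sum_k(w_k\ell_k+H_k)<\infty$. By (17) and (27), the series $\sum_k\|(Mr)_k\|^2$ and $\sum_k\Gamma_{k,k}$ also converge.

By (18) and Lemma 2.1, the truncations of $r$ are Cauchy for $\|\cdot\|_{(1-\nu)}$, and those of each $e_i$ are Cauchy for $\|\cdot\|_{(-\nu)}$. The quadratic form $Q$ is bounded for these norms, by (8) and the inequality $\|\cdot\|_{(1-\nu)}^2\le2\|\cdot\|_{(-\nu)}^2$. Hence $Q_N$ converges, and (25) shows that $E_N$ converges.

Lemma 2.1 also gives $r_k\to0$ and $e_{i,k}\to0$. Since $x_{k+1}-x_k=-\beta(Mr)_k\to0$, we obtain
$$y_{i,k}-x_{k+1}\to0\qquad(1\le i\le m). \tag{28}$$

*Step 2: an averaged identity.* By (9),
$$\Gamma_{l,k}=\gamma_l+\ell_k-\sum_i\langle q_{i,l}-v_i,y_{i,k}-u\rangle.$$
Multiply by $w_{k-l}$, sum over $l\le k$, and use $\beta(Wr)_k=x_0-x_{k+1}$. This gives
$$\begin{aligned}&(W\gamma)_k+\Omega_k\ell_k+\tfrac1\beta\langle x_{k+1}-x_0,y_{1,k}-u\rangle\\&\qquad=\sum_{j=0}^kw_j\Gamma_{k-j,k}+\sum_{i\ge2}\big\langle(W(q_i-v_i))_k,\,y_{i,k}-y_{1,k}\big\rangle.\end{aligned} \tag{29}$$

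We claim that the Cesàro means of the right-hand side tend to zero. By (5), its first sum lies between $0$ and $\Gamma_{k,k}+kH_k/(1-\nu)$. Kronecker's lemma proves the claim for this sum.

For the second sum, fix $i$ and put $d:=e_{i-1}-e_i$ and $d':=y_i-y_1$. By (24), $q_i-v_i=\Delta^{-1}d$. Causality and (7) yield
$$\frac{\langle W(q_i-v_i),d'\rangle_N}{N+1}=\int\operatorname{Re}\Big[\frac{1+\zeta+\dots+\zeta^N}{N+1}\cdot(1-\zeta)^{-\nu}\big(\widehat{d^{[N]}},\widehat{d'^{[N]}}\big)\Big].$$
The first factor has modulus at most one and tends to zero for $\zeta\ne1$. The second converges in $L^1$, because the truncations of $d$ and $d'$ are Cauchy for $\|\cdot\|_{(-\nu)}$. So the integral tends to zero, and the claim holds.

*Step 3: the limit is zero.* By Step 2, the left-hand side of (29) has nonpositive lower limit. In view of (28), there is a subsequence along which
$$\limsup\Big[(W\gamma)_k+\Omega_k\ell_k+\tfrac1\beta\|x_{k+1}-u\|^2+\tfrac1\beta\langle u-x_0,x_{k+1}-u\rangle\Big]\le0. \tag{30}$$
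We may assume that $x_{k+1}\rightharpoonup\bar x$ along it. The last term in (30) is bounded and the others are nonnegative. Since $\Omega_k\to\infty$, it follows that $\ell_k\to0$ along the subsequence.

By (28) and weak lower semicontinuity, $F(\bar x)\le F_*$. Thus $\bar x\in S_*$, and so $\langle u-x_0,\bar x-u\rangle\ge0$. Now (30) forces $E_k\to0$ along the subsequence. By Step 1, the whole sequence $E_N$ tends to zero. Hence $x_k\to u$, and (28) completes the proof. ∎

The rate below includes the critical order $\nu=2/m$. Put $d_0:=\operatorname{dist}(x_0,S_*)$ and $\bar y_{i,N}:=\Omega_N^{-1}\sum_{k=0}^Nw_ky_{i,k}$.

**Theorem 5.2 (Convergence Rate of the IPG-FR Method).** *Assume (15), and assume (16) for all $k$. Let $(x_*,v^*)$ satisfy (2).*

*(a) For every $k$, $\ \|x_k-x_*\|^2\le\|x_0-x_*\|^2+2\beta K\lambda^2\|v^*\|_1^2$.*

*(b) With $\Theta:=d_0^2/(2\beta\lambda)+K\lambda(\|v^*\|_1+2)^2$,*
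$$\max_i\|\bar y_{i,N}-\bar y_{1,N}\|\le\frac\Theta{(N+1)^\nu},\qquad\Big|\sum_i\varphi_i(\bar y_{i,N})-F_*\Big|\le\frac{(1+\|v^*\|_1)\Theta}{(N+1)^\nu}.$$

*(c) If $g_2,\dots,g_m$ are Lipschitz on $\mathbb E$, with constants summing to $\Lambda$, then*
$$F(\bar y_{1,N})-F_*\le\frac1{(N+1)^\nu}\Big(\frac{d_0^2}{2\beta\lambda}+4K\lambda\Lambda^2\Big).$$

*Proof.* We apply (26) to $\lambda F$ with the multipliers $\lambda v$. The choice $(u,v)=(x_*,v^*)$ gives (a).

Next let $u$ be the projection of $x_0$ onto $S_*$. Jensen's inequality and (6) give, for every $v$ with zero sum,
$$\mathcal G(v):=\sum_i\big[\varphi_i(\bar y_{i,N})-\langle v_i,\bar y_{i,N}-\bar y_{1,N}\rangle\big]-F_*\le\frac1{(N+1)^\nu}\Big(\frac{d_0^2}{2\beta\lambda}+K\lambda\|v\|_1^2\Big).$$
For (b), fix $i\ge2$ and $\|\eta\|\le1$. Obtain $v$ from $v^*$ by adding $\eta$ to $v_1^*$ and subtracting it from $v_i^*$. Maximizing over $\eta$ yields
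$$\mathcal G(v^*)+\|\bar y_{i,N}-\bar y_{1,N}\|\le\Theta(N+1)^{-\nu}.$$
Since $\mathcal G(v^*)\ge0$ by (2), both bounds in (b) follow.

For (c), take $v_i\in\partial g_i(\bar y_{1,N})$ for $i\ge2$ and $v_1:=-\sum_{i\ge2}v_i$. Then $\|v\|_1\le2\Lambda$ and $\mathcal G(v)\ge F(\bar y_{1,N})-F_*$. ∎

**Corollary 5.1 (Multi-Block ADMM).** *Suppose that (12) has a KKT point, that is, $A\xi^*=b$ and $A_i^\top x_*\in\partial\theta_i(\xi_i^*)$ for all $i$. Suppose also that the block minimizations of (13) have solutions. Let $\lambda>0$ be arbitrary, assume (15), and update the multiplier by*
$$x_{k+1}=x_0-\beta\lambda\sum_{j=0}^kw_{k-j}(A\xi^j-b).$$
*Then $\bar\xi^N:=\Omega_N^{-1}\sum_{k=0}^Nw_{N-k}\xi^k$ satisfies*
$$\|A\bar\xi^N-b\|=O(N^{-\nu}),\qquad|\theta(\bar\xi^N)-\theta(\xi^*)|=O(N^{-\nu}).$$
*If $\nu<2/m$, then $x_k$ converges strongly to the dual solution nearest to $x_0$.*

*Proof.* By Subsection 3.1, this is the IPG-FR method with $f=0$. Condition (2) holds with $v_i^*=A_i\xi_i^*-b_i$, and $F(x_*)=-\theta(\xi^*)$. The last assertion is Theorem 5.1.

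We have $A\bar\xi^N-b=(x_0-x_{N+1})/(\beta\lambda\Omega_N)$, which is $O(N^{-\nu})$ by Theorem 5.2(a). For the rescaled problem and $u=x_*$, (14) gives
$$\gamma_k=\lambda\big[\theta(\xi^k)-\theta(\xi^*)-\langle x_*,A\xi^k-b\rangle\big].$$
By (26) with the multipliers $\lambda v^*$, the sequence $(W\gamma)_N$ is bounded. The KKT conditions and convexity now yield
$$0\le\theta(\bar\xi^N)-\theta(\xi^*)-\langle x_*,A\bar\xi^N-b\rangle\le\frac{(W\gamma)_N}{\lambda\Omega_N}=O(N^{-\nu}).$$
Together with the feasibility bound, this proves the objective bound. ∎

**Remark 5.1 (Unknown Lipschitz Constant).** Assume (15), and let $\nabla f$ be Lipschitz only on bounded sets. Whenever (16) fails, halve $\lambda$ and restart from $x_0$. Only finitely many restarts occur, so the results above apply to the last run.

Indeed, suppose that (16) holds for $k\le N$. The last term of $\Delta a^{[k]}$ is $-a_k$. So (17), (24) and (26) bound $x_0,\dots,x_{N+1}$ and all $y_{i,k}$ with $i\ge1$ and $k\le N$, uniformly over the runs. Nonexpansiveness of $\operatorname{prox}_{\lambda g_1}$ bounds $y_{1,0}$ uniformly, and it gives
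$$\|y_{1,N+1}-y_{1,N}\|\le\|x_{N+1}-x_N\|+\lambda\|\nabla f(y_{1,N})-\nabla f(y_{1,N-1})\|+\|y_{1,N}-y_{m,N}\|.$$
All tested points therefore lie in one ball, and (16) cannot fail once $\lambda$ is small enough.

## 6 Lower Bounds

In this section $f=0$ and $\lambda=1$. Each iteration makes one sweep at $z_k=x_k$, and $r_k=x_k-\tilde x_k$. Only the rule for choosing $x_k$ varies.

The examples exploit nonreal eigenvalues of products of orthogonal projections; see [1] for the spectral theory of such products. Regard $\mathbb C^2$ as $\mathbb R^4$ and put $\omega:=e^{2\pi\mathrm i/m}$. For $s\in[0,1]$, let $g_j$ be the indicator function of the plane
$$V_j:=\mathbb C\,u_j,\qquad u_j:=(\sqrt{1-s},\ \sqrt s\,\omega^{-j}),$$
and take $x_0:=u_m=u_0$. Condition (2) holds with $x_*=0$ and $v^*=0$. The value of $\lambda$ plays no role for indicator functions.

Since $p_{j,k}\perp V_j$, the sweep projects $y_{0,k}=x_k-r_{k-1}$ successively onto $V_1,\dots,V_m$, where $r_{-1}:=0$. The projection of $u_{j-1}$ onto $V_j$ is $\eta_su_j$, with $\eta_s:=1-s+s\omega$.

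Suppose that $x_k\in x_0+\operatorname{span}\{r_0,\dots,r_{k-1}\}$ for all $k$. Then $x_k$ and $r_k$ stay in $V_m$. Identifying $V_m$ with $\mathbb C$, we get
$$x_0=1,\qquad r_k=(1-\tau)x_k+\tau r_{k-1},\qquad\tau:=\eta_s^m. \tag{31}$$
The point $\eta_s$ runs over one edge of the polygon $D$. By symmetry and the maximum principle, a polynomial in $z^m$ attains its maximum modulus over $D$ on this edge.

**Theorem 6.1 (Divergence above the Threshold).** *Let $\nu>2/m$ and $\beta>0$. For all sufficiently small $s>0$, the IPG-FR method on the above instance satisfies $\limsup_k\|x_k\|^{1/k}>1$. The same holds with any fixed number of sweeps per iteration.*

*Proof.* Step 3 and (31) give the formal identities
$$\hat x=(1-\zeta)^{-1}-\beta\zeta(1-\zeta)^{-\nu}\hat r,\qquad(1-\tau\zeta)\hat r=(1-\tau)\hat x.$$
Hence
$$\chi(\zeta)\hat x(\zeta)=(1-\zeta)^{\nu-1}(1-\tau\zeta),\qquad\chi(\zeta):=(1-\zeta)^\nu(1-\tau\zeta)+\beta(1-\tau)\zeta.$$
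Since $|\tau|\le1$, the right-hand side of the first equation has no zero in the open unit disc. It therefore suffices to find a zero of $\chi$ in that disc, for then $\hat x$ has radius of convergence less than one.

As $s\downarrow0$, we have $\tau-1=ms(\omega-1)+O(s^2)$, and $\arg(\omega-1)=\pi/2+\pi/m$. Put $\epsilon:=(\beta|1-\tau|)^{1/(1+\nu)}$. Then
$$\epsilon^{-1-\nu}\chi(1-\epsilon z)\to z^{1+\nu}-e^{\mathrm i(\pi/2+\pi/m)}$$
locally uniformly on $\operatorname{Re}z>0$. The limit vanishes at
$$z_0=\exp\Big(\frac{\mathrm i\pi}2\cdot\frac{1+2/m}{1+\nu}\Big),$$
and $\operatorname{Re}z_0>0$ because $\nu>2/m$. By Hurwitz's theorem, $\chi$ has a zero $1-\epsilon(z_0+o(1))$. This zero lies in the open unit disc for small $s$.

With $n$ sweeps per iteration, replace $\tau$ by $\tau^n$ throughout. ∎

The next theorem allows arbitrary nonnegative weights, which may depend on the horizon. Under (15), the IPG-FR method satisfies its stability hypothesis with $B=1$, by Theorem 5.2(a).

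**Theorem 6.2 (Optimality of the Exponent).** *Let $N\ge1$ and $B\ge1$. Consider a rule $x_k=x_0-\sum_{j<k}c_{k,j}r_j$, for $k\le N$, with predetermined $c_{k,j}\ge0$. Suppose that it is uniformly stable, in the sense that $\max_{k\le N}\|x_k\|\le B\|x_0\|$ whenever the origin minimizes every $g_i$.*

*Then there is such an instance, with $\mathbb E=\mathbb R$ and $d_0=1$, on which*
$$F(y)-F_*\ge c_mB^{-1-m/2}N^{-2/m}$$
*for every $y$ in the convex hull of $\{x_k,y_{1,k},\dots,y_{m,k}:k\le N\}$. The constant $c_m>0$ depends only on $m$.*

*Proof.* In (31), $x_k=P_k(\tau)$ for a polynomial $P_k$ of degree at most $k$ that does not depend on $s$. At $\tau=1$ we have $x_j=1$, $r_j=0$ and $\partial r_j/\partial\tau=-(j+1)$. Stability gives $|P_k(z^m)|\le B$ on $D$. By Lemma 2.3, there is $C_m$ such that
$$\sum_{j<k}(j+1)c_{k,j}=P_k'(1)\le C_mBk^{1+2/m}. \tag{32}$$

Put $t_k:=1+\sum_{j<k}c_{k,j}$ and $T_n:=\max_{k\le n}t_k$. Consider the scalar instance
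$$x_0=1,\qquad g_1=\epsilon\max\{\cdot,0\},\qquad g_2=\dots=g_m=0.$$
Here $r_k=\min\{\max\{x_k,0\},\epsilon\}\ge0$. If $\epsilon T_n\le1$, induction gives
$$r_k=\epsilon,\qquad y_{i,k}=x_k-\epsilon=1-\epsilon t_k\qquad(k\le n,\ i\ge1). \tag{33}$$

Take $\epsilon=1/T_n$ and $n<k\le N$. Stability gives $-B\le x_k\le1-\epsilon\sum_{j\le n}c_{k,j}$, so $\sum_{j\le n}c_{k,j}\le(B+1)T_n$. The coefficients with $j>n$ are controlled by (32). Since $T_n\ge1$ and $B\ge1$, we obtain
$$T_k\le3BT_n+\frac{C_mBk^{1+2/m}}{n+2}\qquad(0\le n<k\le N).$$
Choose $n=\lfloor k/a\rfloor$, where $a:=(6B)^{m/2}$. Then $T_k\le3BT_n+C_mBa\,k^{2/m}$ and $3Bn^{2/m}\le\frac12k^{2/m}$. Since $T_0=1$, induction yields
$$T_k\le(6B+2C_mBa)\,k^{2/m}\qquad(1\le k\le N).$$

Finally, take $\epsilon=1/(2T_N)$. By (33), all the points in the statement are at least $1/2$. Hence $F(y)-F_*\ge1/(4T_N)$, which proves the theorem. ∎

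The last bound requires neither stability nor sign conditions. It covers linesearches and momentum. It also covers any stopping test for a warm-started inner loop, which corresponds to keeping $x_k$ fixed during several sweeps.

**Theorem 6.3 (Adaptive Updates).** *There is $c_m>0$ with the following property. For each $N\ge1$, there are closed subspaces $V_1,\dots,V_m$ of a Hilbert space, with indicator functions $g_i$, and a unit vector $x_0$, such that any choice of $x_k\in x_0+\operatorname{span}\{r_0,\dots,r_{k-1}\}$ gives*
$$\operatorname{dist}(y,V_1)\ge c_mN^{-1/2-1/m}\qquad\text{for all }y\in x_0+\operatorname{span}\{r_0,\dots,r_{N-1}\}.$$

*Proof.* Let $\mathcal P$ be the set of real polynomials $P$ of degree at most $N$ with $P(1)=1$. For $P\in\mathcal P$, the polynomial $\Pi(z):=(1-z^m)P(z^m)^2$ has degree at most $3mN$, and $|\Pi'(1)|=m$. Moreover,
$$|1-\eta_s^m|\le m|1-\omega|\min\{s,1-s\},\qquad1-|\eta_s|^2=|1-\omega|^2s(1-s).$$
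Lemma 2.3 therefore gives, for some $c_m>0$,
$$\max_{0\le s\le1}\,(1-|\eta_s|^2)\,|P(\eta_s^m)|^2\ge c_m^2N^{-1-2/m}.$$
The expression being maximized is convex in $P$ and jointly continuous. The probability measures on $[0,1]$ form a weak* compact convex set. By the minimax theorem, one such measure $\mu$ satisfies
$$\int_0^1(1-|\eta_s|^2)\,|P(\eta_s^m)|^2\,d\mu(s)\ge c_m^2N^{-1-2/m}\qquad\text{for all }P\in\mathcal P.$$

Take $\mathbb E=L^2(\mu;\mathbb C^2)$, and define $V_j$ and $x_0$ pointwise in $s$ as above. By (31), each $r_k$ equals $R_k(\eta_s^m)x_0$ for a real polynomial $R_k$ of degree at most $k+1$ with $R_k(1)=0$. Thus $y=P(\eta_s^m)x_0$ for some $P\in\mathcal P$, and $\operatorname{dist}(y,V_1)^2$ is exactly the last integral. ∎

## 7 Conclusions

One warm-started Dykstra sweep per iteration suffices for problem (1), under the KKT assumption and conditions (15)–(16), once the relaxation step is made fractional. The largest stable order is $2/m$. Formally, at $m=2$ this is the classical multiplier update with its rate $O(1/N)$. For $m\ge3$ the classical update lies above the threshold, which explains why no data-independent constant stepsize repairs the direct ADMM.

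Three questions remain open. At $\nu=2/m$ we have proved boundedness and the ergodic rate, but not convergence of the iterates. For adaptive updates, the best feasibility exponent lies between $2/m$ and $1/2+1/m$. Finally, we have not analyzed implementations of (4) with limited memory.

## References

1. Badea, C., Seifert, D.: Ritt operators and convergence in the method of alternating projections. J. Approx. Theory 205 (2016)
2. Bauschke, H.H., Combettes, P.L.: A Dykstra-like algorithm for two monotone operators. Pac. J. Optim. 4 (2008)
3. Bello-Cruz, Y., Gonçalves, M.L.N., Melo, J.G., Mohr, C.: A relative inexact proximal gradient method with an explicit linesearch. arXiv preprint (2024)
4.ode, H.W.: Network Analysis and Feedback Amplifier Design. Van Nostrand (1945)
5. Chen, C., He, B., Ye, Y., Yuan, X.: The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. Math. Program. 155 (2016)
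6. Chen, J., Loris, I.: On starting and stopping criteria for nested primal-dual iterations. Numer. Algorithms 82 (2019)
7. Davis, D., Yin, W.: A three-operator splitting scheme and its optimization applications. Set-Valued Var. Anal. 25 (2017)
8. Eckstein, J., Silva, P.J.S.: A practical relative error criterion for augmented Lagrangians. Math. Program. 141 (2013)
9. Han, D., Yuan, X.: A note on the alternating direction method of multipliers. J. Optim. Theory Appl. 155 (2012)
10. He, B., Tao, M., Yuan, X.: Alternating direction method with Gaussian back substitution for separable convex programming. SIAM J. Optim. 22 (2012)
11. He, B., Yuan, X.: On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. SIAM J. Numer. Anal. 50 (2012)
12. Helson, H., Szegő, G.: A problem in prediction theory. Ann. Mat. Pura Appl. 51 (1960)
13. Hong, M., Luo, Z.-Q.: On the linear convergence of the alternating direction method of multipliers. Math. Program. 162 (2017)
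14. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26 (2016)
15. Li, H., Wang, X.: A near-optimal total complexity for the inexact accelerated proximal gradient method via quadratic growth. arXiv:2604.04551 (2026)
16. Li, L., Liu, J.-G.: A discretization of Caputo derivatives with application to time fractional SDEs and gradient flows. SIAM J. Numer. Anal. 57 (2019)
17. Lubich, C.: Discretized fractional calculus. SIAM J. Math. Anal. 17 (1986)
18. Pang, C.H.J.: Dykstra's splitting and an approximate proximal point algorithm for minimizing the sum of convex functions. J. Optim. Theory Appl. 182 (2019)
19. Raguet, H., Fadili, J., Peyré, G.: A generalized forward-backward splitting. SIAM J. Imaging Sci. 6 (2013)
20. Sun, R., Luo, Z.-Q., Ye, Y.: On the efficiency of random permutation for ADMM and coordinate descent. Math. Oper. Res. 45 (2020)
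21. Szegő, G.: Über einen Satz von A. Markoff. Math. Z. 23 (1925)
22. Tibshirani, R.J.: Dykstra's algorithm, ADMM, and coordinate descent: connections, insights, and extensions. Adv. Neural Inf. Process. Syst. 30 (2017)
23. Zames, G., Falb, P.L.: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control 6 (1968)
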